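# The net is optimal among all efficient compression schemes for metric data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample with scaled margin $\gamma$ and fixed doubling dimension $d$ can be compressed to a net of $O(\gamma^{-d})$ points. The known hardness results for improving on the net assume that labels are recovered by the nearest neighbor rule. We remove this assumption. Under the randomized Exponential Time Hypothesis, every polynomial-time scheme that recovers labels from distances, by any rule at all, has size $\Omega(\gamma^{-d})$ on some samples that possess a consistent subset of only $\gamma^{-\varepsilon d}$ points. This holds even if the scheme may mislabel almost half of the sample. We also prove lower bounds for rules that read Euclidean coordinates.

## 1 Introduction

The nearest neighbor rule gives a query the label of the closest stored example. Hart [14] asked how few examples must be stored for this rule to reproduce every label of a sample $S$. Call this number $\mathrm{OPT}$. Gottlieb, Kontorovich and Nisnevitch [12] showed that a net at the scale of the margin always suffices. For scaled margin $\gamma$ and fixed doubling dimension $d$, the net has $O(L)$ points, where
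$$L=(1/\gamma)^d .$$
They also proved that $\mathrm{OPT}$ is NP-hard to approximate within $2^{(\log L)^{1-o(1)}}$.

Their generalization bounds use only the fact that the net is a *sample compression scheme* [18], and such a scheme may recover labels by any rule. Their lower bound concerns a single rule, and it exploits a weakness of that rule: storing an extra point can spoil labels that were correct. Another rule could ignore the extra point. Indeed, attaching weights to the stored points can reduce their number from linear to two [13]. This leaves open whether some other rule allows efficient compression to about $\mathrm{OPT}$ points.

**Main results.** Assuming the randomized Exponential Time Hypothesis (ETH), no rule does.

- For rules that access points through distances, the net is optimal up to a *constant factor*, even on samples with $\mathrm{OPT}\le L^{\varepsilon}$ (Theorem 1). Thus no efficient scheme is competitive with $\mathrm{OPT}$ within a factor $L^{1-\varepsilon}$. This covers weighted and $k$-nearest neighbors, Lipschitz extensions, and any other function of the distances to the stored points.
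- For rules that also read Euclidean coordinates, no efficient scheme has size bounded by a polynomial in $\mathrm{OPT}$. Moreover, size $L^{1-\varepsilon}$ is needed on some samples with $\mathrm{OPT}\le2\sqrt L$ (Theorem 9).

**Related work.** Flores-Velazco and Mount [9] extended the hardness factor of [12] to a robust form of consistency. Chitnis [5] and Ganian, Vasilakis and Wietheger [10] gave time lower bounds for exact solutions. All of these results fix the nearest neighbor rule. Ours fix no rule and give a larger factor, at the price of an assumption stronger than $\mathrm P\ne\mathrm{NP}$.

The idea of defeating arbitrary hypotheses by secret sharing comes from Hirahara [15]. Our difficulty is that the secret must be recovered by a single nearest neighbor query. Our system of partial assignments is that of Dinur and Manurangsi [8], for which we need a different soundness analysis. Other borrowed ideas are credited where they are used.

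**Paper outline.** Section 2 proves the optimality of the net. Section 3 treats rules that read coordinates. Section 4 gives the consequence for learning.

### 1.1 Preliminaries

**Samples and nets.** Fix an integer $d\ge1$ and $0<\varepsilon<1/2$, and put $\lambda=2^d$. A *sample* consists of $n$ points with labels in $\{0,1\}$. Its *scaled margin* $\gamma$ is the least distance between opposite labels, divided by the diameter. All our samples have doubling dimension at most $d$: every ball in $S$ is covered by $\lambda$ balls of half the radius. Iterating this property shows that a $\gamma$-net has at most $4^dL$ points. Our samples consist of rational points in a Euclidean space of unrestricted dimension.

**Compression schemes.** A *message of size $t$* is a list of at most $t$ labeled points of $S$, together with at most $t\log_2n$ bits. A *scheme* consists of a compressor, which maps a sample to a message, and a rule, which maps a message and a query point to a label. The rule may be any function, computable or not. We require only that on every sample the scheme mislabels at most $(1/2-\varepsilon)n$ points.

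A scheme is *efficient* if its compressor runs in polynomial time. It is *metric* if its rule depends only on the bits, the stored labels, and the distances among the stored points and the query. The net is an efficient metric scheme. A minimum consistent subset gives a metric scheme of size $\mathrm{OPT}$.

**Satisfiability.** Randomized ETH states that for some $\delta>0$, no bounded-error algorithm decides 3SAT with $m$ clauses in time $O(2^{\delta m})$ [16]. We combine it with the quasi-linear PCP theorem [3, 7], in the form of [8, Theorem 6]. This gives constants $\eta,B,c_0>0$ for which the following holds, where $1/\alpha=\lceil\log^{c_0}m\rceil$.

> No randomized algorithm running in time $2^{O(\alpha m)}$ distinguishes satisfiable formulas from *no-instances*, in which every assignment violates at least $\eta m$ clauses. The formulas are 3CNFs with $m$ clauses, and each variable occurs in between $1$ and $B$ clauses.

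Throughout, $m$ is sufficiently large. Entropy $H$ and mutual information $\mathrm I$ are measured in nats.

## 2 Optimality of the net

**Theorem 1.** *Assume randomized ETH. For every efficient metric scheme there are samples with arbitrarily small margin on which $\mathrm{OPT}\le L^{\varepsilon}$, while the size of the message exceeds $\varepsilon4^{-d}L$.*

The sample will contain *prototypes*, which represent partial assignments to a formula, and *data points*, which have random labels. Each label is secret-shared among the distances from its data point to the prototypes. A satisfying assignment selects a few prototypes whose nearest neighbor rule recovers every label. In a no-instance, no small set of prototypes has any information about most labels.

### 2.1 Partial assignments

We use $q$ *positions* with $k$ *slots* each, where $q\le\frac12\sqrt{\log m}$ and $\log k=O(m^{1-\varepsilon})$. Slot $i$ receives a set $C_i$ that contains each clause independently with probability $\alpha$. Let $V_i$ be the set of variables of these clauses. For a set $J$ of slots, write
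$$C_J=\bigcap_{i\in J}C_i,\qquad V_J=\bigcap_{i\in J}V_i,$$
where an empty intersection contains everything.

Put $\xi=2^{-\sqrt{\log m}}$. With probability $1-o(1)$,
$$\big||C_J|-\alpha^{|J|}m\big|\le\xi\alpha^{|J|}m\qquad\text{whenever }|J|\le\sqrt{\log m}. \tag{1}$$
Indeed, by Chernoff's bound each $J$ fails with probability $\exp(-m^{1-o(1)})$, and there are at most $\exp(m^{1-\varepsilon+o(1)})$ such sets. We assume (1) from now on. Our algorithms reject if some $|C_i|$ exceeds $2\alpha m$.

A *candidate* is a slot $i$ together with an assignment to $V_i$ that satisfies $C_i$. The candidates can be listed in time $2^{O(\alpha m)}$. We assume that every slot has one, since otherwise the formula is unsatisfiable.

A *piece* is a pair $(J,p)$, where $p$ is a candidate whose slot lies in $J$. We call $J$ its *support*, and we regard the piece as the restriction of $p$ to $V_J$. Two partial assignments *disagree* on a variable if both define it and their values differ.

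**Lemma 2.** *Let $J,J'$ be independent, identically distributed sets of at most $\frac12\sqrt{\log m}$ slots. Suppose that $\mathbb E\,\alpha^{-|J\cap J'|}\le1+\zeta$, where $\xi\le\zeta\le1$. Then, as $J$ ranges over its possible values, the sets $C_J$ cover all but $5\zeta m$ clauses, and the sets $V_J$ cover all but $15\zeta m$ variables.*

*Proof.* For a clause $C$, let $\psi(C)=\mathbb E[\alpha^{-|J|}\mathbf 1_{C\in C_J}]$. By (1), the average of $\psi$ over the clauses is at least $1-\xi$, and the average of $\psi^2$ is at most $(1+\xi)(1+\zeta)$. Hence the average of $(\psi-1)^2$ is at most $5\zeta$. An uncovered clause has $\psi=0$, and an uncovered variable occurs in an uncovered clause. ∎

In particular, the lemma applies to $w$ disjoint sets of size at most $r$, with $\zeta=\alpha^{-r}/w$.

The next lemma says that pieces cannot agree too widely in a no-instance. As in Kostochka and Pyber [17], we look for many short disjoint paths in a graph whose degree is polynomial in its size.

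**Lemma 3.** *For every integer $K\ge1$ there is an $A\ge25$ with the following property. Let $\Delta\ge\alpha^{-A}$. Consider a nonempty graph with positive edge weights and no isolated vertices, on at most $\Delta^K$ pieces, each with support of size at most $K$. Suppose that*

*(a) adjacent pieces disagree on at most $m/\Delta$ variables;*

*(b) from any vertex, one step of the weighted random walk reaches a piece whose support contains any given slot with probability at most $1/\Delta$.*

*Then the formula is not a no-instance.*

*Proof.* Put $r=K2^{100K}$, $\beta=\alpha^r$ and $A=25r$, so that $\Delta\ge\beta^{-25}$. Let $O_0,O_1,\dots$ be the stationary walk, which is reversible, and let $\phi(h)=H(O_h\mid O_0)$. Since $0\le\phi\le K\ln\Delta$, some power of two $h<2^{100K}$ satisfies
$$\phi(2h)-\phi(h)\le\tfrac1{100}\ln\Delta. \tag{2}$$
Call two pieces *close* if they disagree on at most $16\beta^{11}m$ variables.

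*Step 1: pairs that are not close have a bottleneck.* The *trace* of a walk of length $2h$ is the union of the supports of its interior vertices. It is a nonempty set of at most $r$ slots.

Suppose that $o,o'$ are joined by $\beta^{-12}$ such walks with disjoint traces. If $o,o'$ disagree on a variable in $V_J$, where $J$ is one of these traces, then so do the ends of some edge of that walk. By Lemma 2 and (a), the number of disagreements is at most $15\beta^{11}m+r\beta^{-12}m/\Delta$. So $o,o'$ are close.

For each unordered pair that is not close, take a maximal family of such walks with disjoint traces, and let $F(o,o')$ be the union of the traces. It has at most $r\beta^{-12}$ slots, and it meets the trace of every walk of length $2h$ between $o$ and $o'$.

*Step 2: the ends of a random walk are usually close.* Let $U=(O_1,\dots,O_h)$. Let $\mathcal E$ be the event that $O_0,O_{2h}$ are not close and some support in $U$ meets $F(O_0,O_{2h})$.

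If $U$ and $O_{2h}$ were independent given $O_0$, then by (b) this event would have probability at most $hr\beta^{-12}/\Delta\le\Delta^{-1/2}$. By the Markov property, the divergence of the true law from this conditionally independent law is
$$\mathrm I(U;O_{2h}\mid O_0)=\phi(2h)-\phi(h).$$
Now apply (2) and the inequality $\mathbb P(\mathcal E)\ln(1/\mathbb Q(\mathcal E))\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. They give $\Pr(\mathcal E)\le1/20$. By reversibility the same bound holds for the second half of the walk. So by Step 1, $O_0$ and $O_{2h}$ are close with probability at least $9/10$.

Given $O_h$, the two ends are independent and identically distributed. Fixing a suitable value of $O_h$, we obtain a distribution $\mu$ on pieces such that two independent draws are close with probability at least $9/10$. By (b), each slot lies in the support of a draw with probability at most $1/\Delta$. A greedy choice therefore finds $\beta^{-6}$ pieces with disjoint supports in any set of $\mu$-measure at least $1/3$.

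*Step 3: decoding.* Let $G$ be the set of pieces that are close to a $\mu$-random piece with probability at least $2/3$. By Markov's inequality, $\mu(G)\ge7/10$. Any $o,o'\in G$ are both close to all pieces in a set of measure at least $1/3$, and hence to $\beta^{-6}$ pieces with disjoint supports. By Lemma 2, the number of variables on which $o,o'$ disagree is at most
$$15\beta^5m+2\beta^{-6}\cdot16\beta^{11}m=47\beta^5m .$$

Choose $\beta^{-2}$ pieces in $G$ with disjoint supports. At most $24\beta m$ variables are disputed by some pair of them, and their sets $C_J$ cover all but $5\beta m$ clauses. Give each variable its value in any chosen piece that defines it, and an arbitrary value if there is none. This assignment violates at most $(5+24B)\beta m<\eta m$ clauses. ∎

### 2.2 Sharing a label

We now build a secret sharing scheme in which the secret is announced by the participant of highest priority. It iterates a doubling strategy for guessing a parity, in the spirit of the voting puzzle of Aspnes, Beigel, Furst and Rudich [1] and of Beigel's ODD-MAX-BIT function [2].

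**The gadget.** Let the positions be the words $\pi\in[a]^D$, so $q=a^D$. There is a bit $b_\sigma$ for each nonempty word $\sigma$ of length at most $D$, and a bit $c_\pi$ for each position. A *sharing of $y\in\mathbb F_2$* is a setting of these bits such that
$$b_{\pi_1}+b_{\pi_1\pi_2}+\dots+b_{\pi_1\cdots\pi_D}+c_\pi=y\qquad\text{for every }\pi. \tag{3}$$
Position $\pi$ *holds* the bit $c_\pi$ and all bits $b_{\pi_1\cdots\pi_{s-1}j}$ with $s\le D$ and $j<\pi_s$. It is *active* if all the $b$-bits it holds equal $1$.

**Lemma 4.** *(i) In a uniformly random sharing of $y$, the lexicographically last active position $\pi$ has $c_\pi=y$ with probability at least $1-D2^{-a}$.*

*(ii) For every set $X$ of at most $D$ positions, there is a sharing $f^X$ of $1$ that vanishes on all bits held by members of $X$.*

*Proof.* (i) The $b$-bits are independent and uniform. Starting from the empty word, repeatedly append the least letter that gives a word with $b$-bit $0$. With probability at least $1-D2^{-a}$ this reaches a position $\pi$. That position is active, and $c_\pi=y$ by (3). Every later position holds one of the zero bits $b_{\pi_1\cdots\pi_s}$, and so is inactive.

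(ii) Consider the $D+1$ bits of one equation (3). Position $\pi$ holds only $c_\pi$. Any other position holds at most one of them, the bit at the first letter where it differs from $\pi$. So each equation has a bit not held by $X$. Set the first such bit of each equation to $1$, and all other bits to $0$. Equations that share a bit also share all the bits before it, so each equation receives exactly one $1$. ∎

**Distributing the shares.** A *test* $I\in[k]^q$ selects one slot at each position. For a set $Y$ of positions, let $I(Y)$ be the slots selected there. Write $\bar X$ for the complement of a set $X$ of positions.

We share a label $y$ on a test $I$ by a variant of replicated secret sharing [6]. For each set $X$ of fewer than $D$ positions and each assignment $u$ to $V_{I(\bar X)}$, draw an independent *pad* $r_X(u)$. The pad is uniform in the linear space of sharings of $0$ that vanish on the bits held by $X$. A candidate $p$ in the selected slot at position $\pi$ *receives* the bits held by $\pi$ in the vector
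$$y f^{\emptyset}+\sum_{X\not\ni\pi}r_X\big(p|_{V_{I(\bar X)}}\big). \tag{4}$$
The restrictions are defined because $\pi\in\bar X$.

Suppose that one candidate is chosen in each selected slot, and that all are restrictions of one assignment. The terms with $X\ni\pi$ vanish on the bits held by $\pi$, so we may include them in (4). Hence all these candidates receive their bits from a single sharing of $y$. This sharing is uniform, because of the term $r_\emptyset$.

**Safe tests.** Fix a set $T$ of candidates and a test $I$. For a set $X$ of positions, partition the members of $T$ whose slots lie in $I(\bar X)$ according to their restrictions to $V_{I(\bar X)}$. Call the parts *$X$-classes*. Enlarging $X$ deletes some candidates and refines the partition of the rest.

An $X$-class $Q$ is *safe* if $|X|<D$ and there is a position $\pi\notin X$ such that every $(X\cup\{\pi\})$-class inside $Q$ is safe. The last condition may hold vacuously. The test is *safe for $T$* if all its $\emptyset$-classes are safe. This is a version of bounded tree-depth [19], and the next proof resembles the parity argument of Cai, Fürer and Immerman [4].

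**Lemma 5.** *If $I$ is safe for $T$, the joint distribution of the bits received by members of $T$ does not depend on $y$.*

*Proof.* Fix a witness $\pi$ for each safe class. Build a forest whose roots are the $\emptyset$-classes. The children of an $X$-class with witness $\pi$ are the $(X\cup\{\pi\})$-classes inside it. For each $X$-class in the forest, with common restriction $u$ and witness $\pi$, add $f^X+f^{X\cup\{\pi\}}$ to $r_X(u)$. This vector is a sharing of $0$ that vanishes on the bits held by $X$, so the distribution of the pads is unchanged.

The classes of the forest that contain a given candidate $p$ form a path from a root. The path ends at a class whose witness is the position of $p$. The changes to (4) therefore telescope to $f^\emptyset+f^{X^*}$, where $X^*$ contains that position. If we also flip $y$, the total change is $f^{X^*}$, which vanishes on the bits that $p$ receives. ∎

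### 2.3 Most tests are safe

Let $\kappa$ be a positive integer constant, and set
$$R=2^{30\kappa+1},\qquad D=(4\kappa+3)R,\qquad K=4(\kappa+D)+1 .$$
Let $A$ be given by Lemma 3. Let $k$ be the least power of $\lambda$ with $k\ge\alpha^{-4A}$, and let $a=\lceil(\kappa+2)\log_2k\rceil$. Then $k=(\log m)^{O(1)}$ and $q=(\log k)^{O(1)}$, so Section 2.1 applies.

Let $p,p'$ be candidates. A *reason* for them in a test $I$ is a set $Y$ of at most $4\kappa+2$ positions such that $p,p'$ disagree on at most $15k^{-1/3}m$ variables of $V_{I(Y)}$. We first show that agreement almost always has a reason, using the density-restoring argument of Göös et al. [11].

**Lemma 6.** *Fix candidates $p,p'$ and a set $X$ of positions. Consider the tests $I$ in which $p,p'$ disagree nowhere on $V_{I(\bar X)}$, yet have no reason contained in $\bar X$. These form less than a $k^{-2\kappa-1}$ fraction of all tests.*

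*Proof.* Suppose not, and let $I$ be uniform among these tests. Choose $Y\subseteq\bar X$ of maximum size for which some $z$ satisfies $\Pr(I(Y)=z)\ge k^{-|Y|/2}$. This probability is also at most $k^{2\kappa+1-|Y|}$, so $|Y|\le4\kappa+2$.

Condition on $I(Y)=z$, and let $J=I(\bar X\setminus Y)$. By maximality, $J$ contains any $s$ given slots with probability at most $k^{-s/2}$. For an independent copy $J'$, summing over the subsets of $J'$ gives
$$\mathbb E\,\alpha^{-|J\cap J'|}\le(1+\alpha^{-1}k^{-1/2})^q\le1+k^{-1/3}.$$
The candidates never disagree on $V_z\cap V_J$. By Lemma 2 they disagree on at most $15k^{-1/3}m$ variables of $V_z$. So $Y$ is a reason in every test with $I(Y)=z$, a contradiction. ∎

**Lemma 7.** *In a no-instance, for every set $T$ of at most $k^\kappa$ candidates, at most a $1/\log k$ fraction of the tests are unsafe.*

*Proof.* Suppose not. Discard the exceptional tests of Lemma 6 for all $p,p'\in T$ and all $|X|\le D$. These form at most a $(q+1)^D/k$ fraction, so a $k^{-o(1)}$ fraction of all tests are unsafe and remain. From them we build a graph as in Lemma 3.

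*Step 1: chains.* By definition, an unsafe $X$-class contains an unsafe $X'$-class for every $X'\supseteq X$ with $|X'|\le D$. Given a remaining unsafe test, choose an unsafe $\emptyset$-class $Q_1$ and a candidate $p_1\in Q_1$. Let $X_0=\emptyset$, and let $X_1=Y_1$ consist of the position of $p_1$.

For $s=2,\dots,R$, choose an unsafe $X_{s-1}$-class $Q_s\subseteq Q_{s-1}$ and a candidate $p_s\in Q_s$. Both $p_{s-1}$ and $p_s$ lie in the $X_{s-2}$-class $Q_{s-1}$, so they have a reason disjoint from $X_{s-2}$. Let $Y_s$ consist of the position of $p_s$ and those positions of the reason that lie outside $X_{s-1}$. Put $X_s=X_{s-1}\cup Y_s$, and note that $|X_s|\le(4\kappa+3)s\le D$.

The sets $Y_s$ are disjoint and nonempty, and $Y_{s-1}\cup Y_s$ contains a reason for $p_{s-1},p_s$. There are at most $q^D=k^{o(1)}$ possible sequences $(Y_s)$. So one sequence serves a $\theta=k^{-o(1)}$ fraction of all tests. Let $I$ be uniform among those tests. The $p_s$ are now random variables, each of entropy at most $\kappa\ln k$.

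For an interval $[i,j]\subseteq[1,R]$ of even length, let $Y$ and $Y'$ be the unions of the $Y_s$ over its left and right halves. Define the pieces
$$O=(I(Y),p_i),\qquad O'=(I(Y'),p_j).$$
All of $p_i,\dots,p_j$ are defined on $V_{I(Y\cup Y')}$. So if $O,O'$ disagree on a variable, some consecutive pair of these candidates disagrees on it. Hence $O,O'$ disagree on at most $15Rk^{-1/3}m$ variables.

*Step 2: choosing the interval.* Consider the $15\kappa R$ intervals with left end $i\le R/2$ and length $2^e$, where $1\le e\le30\kappa$. For fixed $i$, each interval is the left half of the next. By the chain rule, the quantities $\mathrm I(p_i;I(Y')\mid I(Y))$ sum over $e$ to at most $\kappa\ln k$. Symmetrically, for fixed $j$, the quantities $\mathrm I(p_j;I(Y)\mid I(Y'))$ sum to at most $\kappa\ln k$. The grand total is at most $\frac32R\kappa\ln k$. Fix an interval for which the two quantities sum to at most $\frac1{10}\ln k$.

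Define the random variables
$$\iota=\ln\big(k^{|Y'|}\Pr(I(Y')\mid O)\big),\qquad \iota'=\ln\big(k^{|Y|}\Pr(I(Y)\mid O')\big).$$
Since $H(I)=q\ln k-\ln(1/\theta)$, we have $H(I(Y')\mid I(Y))\ge|Y'|\ln k-\ln(1/\theta)$, and symmetrically. Therefore
$$\mathbb E\iota+\mathbb E\iota'\le\tfrac1{10}\ln k+2\ln(1/\theta).$$
The negative part of each variable has expectation at most $1$, because $x\ln(1/x)\le1$. By Markov's inequality, with probability at least $1/2$ both variables are at most $\frac12\ln k$. Call such values of $(O,O')$ *light*.

*Step 3: the graph.* Join each light pair by an edge whose weight is its probability. Repeatedly delete any piece whose remaining weighted degree is less than $1/8$ of its original marginal probability. The total weight deleted is at most $1/4$, so a nonempty graph remains.

From a left vertex, the walk reaches a given support with probability at most $8k^{1/2-|Y'|}$. It therefore reaches a support containing a given slot with probability at most $8/\sqrt k$. The same holds from the right. There are at most $2k^{\kappa+D}$ vertices, and supports have size at most $D$. So Lemma 3 applies with $\Delta=k^{1/4}$, a contradiction. ∎

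### 2.4 The reduction

Suppose we are given $M$ labeled prototypes, $P$ labeled data points, and integer *scores* $w_x(p)\in[0,W]$ for each data point $x$ and prototype $p$. Each data point is assigned a *cell*, which is a word of length $g\ge1$ over $\{0,\dots,\lambda-1\}$. Data points in the same cell have the same label. Put $\ell=\lambda^g$.

We build a sample containing each prototype and $M$ copies of each data point, so $n=M(P+1)$. Give its members distinct words of length $N=g+1+\lceil\log_\lambda(PM)\rceil$, as follows.

- A copy of $x$ gets the letter $0$, then the cell of $x$, then a fixed serial number.
- A prototype gets the letter $1$, then its label, then a fixed serial number.

Take orthonormal vectors $\mathbf u_\sigma$, one for each prefix $\sigma$ that occurs, and $\mathbf v_x$, one for each data point. Place the member with word $z$ at $\sum_{s=1}^N2^{N-s}\mathbf u_{z_1\cdots z_s}$ plus a displacement. The displacement of a copy of $x$ is $\frac12\mathbf v_x$. The displacement of a prototype $p$ is $\tau\sum_xw_x(p)\mathbf v_x$, where $\tau=1/(8PW^2)$.

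**Lemma 8.** *(i) The sample has doubling dimension at most $d$.*

*(ii) If two cells that differ only in their last letter contain opposite labels, then $\ell\le L\le\lambda\ell$.*

*(iii) A prototype is closer to each prototype of its own label than to any prototype of the other label.*

*(iv) If $w_x(p)>w_x(p')$, then every copy of $x$ is closer to $p$ than to $p'$.*

*Proof.* Let $\Lambda_s=\frac23(4^{N-s}-1)$, so that $\Lambda_s=4(\Lambda_{s+1}+\frac12)$. If the longest common prefix of two members has length $s$, their squared distance lies in $[\Lambda_s,\Lambda_s+\frac12]$. This gives (iii).

For (i), take a ball of radius $\rho$ with at least two points. Let $s$ be the least length of the longest common prefix of the center and another point of the ball. Then $\rho^2\ge\Lambda_s$. Splitting the ball by letter $s+1$ gives at most $\lambda$ sets, each of squared diameter at most $\Lambda_s/4$.

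For (ii), the squared diameter lies in $[\Lambda_0,\Lambda_0+\frac12]$, and the least squared distance between opposite labels lies in $[\Lambda_g,\Lambda_g+\frac12]$. Since $\Lambda_0=4^g\Lambda_g+\frac23(4^g-1)$ and $\Lambda_g\ge2$, we get $2^{-g-1}\le\gamma\le2^{-g}$.

For (iv), the squared distance from a copy of $x$ to $p$ is $\Lambda_0+\frac14-\tau w_x(p)$ plus a term in $[0,\tau/8]$. ∎

*Proof of Theorem 1.* Take $\kappa=\lceil2/\varepsilon\rceil$ in Section 2.3. Put $\ell=\lambda^g=k^\kappa$ and $t=\lfloor\varepsilon\ell/\lambda\rfloor$.

**Construction.** A *region* is a word of length $g-1$. For each region and each test, create $\lceil k\alpha m/k^q\rceil$ data points. Since $k^q=m^{o(1)}$, we have $P=\Theta(\ell k\alpha m)$. Independently for each data point $x$, draw a uniform label $y_x$ and share it on the test of $x$ with fresh pads. The cell of $x$ is its region followed by the letter $y_x$.

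Each candidate yields two prototypes, one of each label. Suppose that the test of $x$ selects the candidate's slot at position $\pi$, and that the received bits make $\pi$ active. Then the prototype whose label equals the received bit $c_\pi$ gets as its score at $x$ the lexicographic rank of $\pi$, a number in $[q]$. All other scores are $0$. The sample has size $n=2^{O(\alpha m)}$ and is built in time $2^{O(\alpha m)}$.

**Completeness.** Given a satisfying assignment, store both prototypes of its restriction to each slot. This takes $2qk\le k^2$ points. By Lemma 8(iii), all prototypes are labeled correctly. By Lemmas 4(i) and 8(iv), the copies of each data point are labeled correctly with probability at least $1-D2^{-a}$, independently of the other data points. Since $D2^{-a}P=O(\alpha m/k)$, the stored set is consistent with probability at least $e^{-\alpha m}$.

The hypothesis of Lemma 8(ii) fails with probability only $2^{-\Omega(P)}$. So with probability at least $\frac12e^{-\alpha m}$,
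$$\mathrm{OPT}\le k^2\le L^\varepsilon\qquad\text{and}\qquad \ell\le L\le\lambda\ell . \tag{5}$$

**Soundness.** Consider a no-instance. Before drawing the labels and pads, fix a bit string and the names of at most $t$ sample members to be stored. Let $T$ be the set of candidates with a stored prototype. Call a data point *hidden* if its test is safe for $T$ and no stored point belongs to its region. At most an $\varepsilon$ fraction of the regions contain a stored point. By Lemma 7, at least $(1-\varepsilon-o(1))P$ data points are hidden.

Condition on the labels of all data points that are not hidden, and on all scores of the stored prototypes. This determines the stored labels and the distance from every sample member to every stored point. Indeed, the word of a hidden point departs from every stored word before the letter that records its label. So all predictions of the rule are determined. By Lemma 5, the hidden labels are still independent and uniform.

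The fractions of mislabeled copies of the hidden data points are thus independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, their sum falls short of its mean by more than $\varepsilon P/4$ with probability at most $e^{-\varepsilon^2P/8}$. Otherwise the error on the whole sample is at least
$$\frac{(1-\varepsilon-o(1))P/2-\varepsilon P/4}{P+1}>\frac12-\varepsilon .$$
There are at most $n^{3t}$ choices of names and bit string, and $t\log n=o(P)$. So, except with probability $e^{-\Omega(P)}$, no message of size $t$ is accurate enough.

**Conclusion.** Suppose that an efficient metric scheme violates the theorem. Draw the slots once, and build $\lceil e^{2\alpha m}\rceil$ samples with independent labels and pads. Run the compressor on each, and accept if some message has size at most $t$.

If the formula is satisfiable, then with probability $1-o(1)$ some sample satisfies (5). Its message has size at most $\lfloor\varepsilon4^{-d}L\rfloor\le t$, so we accept. For a no-instance we accept with probability at most $o(1)+\lceil e^{2\alpha m}\rceil e^{-\Omega(P)}=o(1)$. The algorithm never evaluates the rule, and it runs in time $2^{O(\alpha m)}$. This contradicts randomized ETH. ∎

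## 3 Rules that read coordinates

A rule that sees coordinates could read the labels above from the cells. We prevent this by giving each data point a fixed cell of its own.

**Theorem 9.** *Assume randomized ETH, and consider any efficient scheme, metric or not.*

*(i) For every integer $c\ge1$, there are samples on which the size of the message exceeds $c\cdot\mathrm{OPT}^c$.*

*(ii) There are arbitrarily large samples with $L\ge2^{(\log_2n)^{1-\varepsilon}}$ and $\mathrm{OPT}\le2\sqrt L$ on which the size of the message exceeds $L^{1-\varepsilon}$.*

*Proof.* With fixed cells, the coordinates of the data points do not depend on the labels or pads. The coordinates of a prototype depend on them only through its own scores. Call a data point hidden if its test is safe and none of its copies is stored. The soundness argument of Section 2.4 then applies to every rule, provided that:

- $t\log n=o(P)$;
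- for every set $T$ of at most $t$ candidates, all but $o(P)$ data points have safe tests;
- at such a data point, the scores of the prototypes of $T$ are jointly independent of the label.

(i) Use the data points, prototypes and scores of Section 2.4, with $\kappa=2c+1$ and $t=\lfloor\varepsilon k^\kappa/\lambda\rfloor$. Lengthen the cells so that each data point has a fixed cell of its own. The three conditions hold as before. Completeness still gives $\mathrm{OPT}\le k^2$, and $ck^{2c}\le t$. So the same algorithm proves (i).

(ii) Use two positions. Let $k$ be the least power of $\lambda$ with $\log_2k\ge m^{1-\varepsilon}$, and put $\ell=k^2$ and $t=\lfloor\lambda\ell^{1-\varepsilon}\rfloor$. Each candidate yields one prototype, labeled $1$ at the first position and $0$ at the second. Each test $(i,j)$ yields one data point, with its own cell and a uniform label $y$. Thus $P=\ell$.

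For each test $(i,j)$ and each assignment $u$ to $V_i\cap V_j$, draw an independent uniform pad $r(u)\in\mathbb Z_{10\ell}$. A candidate with restriction $u$ gets score $r(u)+2y-1$ if its slot is $i$, and score $r(u)$ if its slot is $j$. Residues are represented in $\{1,\dots,10\ell\}$. Candidates in other slots get score $0$.

The $2k$ restrictions of a satisfying assignment are consistent unless one of $\ell$ additions wraps around. This has probability at most $1/10$. So with probability at least $9/10-o(1)$ we have $\ell\le L\le\lambda\ell$ and $\mathrm{OPT}\le2\sqrt L$. The lower bound on $L$ follows from $\log_2n\le m$.

For soundness, call $(i,j)$ safe if no member of $T$ in slot $i$ agrees with a member of $T$ in slot $j$ on all of $V_i\cap V_j$. The two slots then use disjoint sets of pads, so their scores are independent of $y$.

Let $\Delta=k^\varepsilon$, and suppose that more than $\Delta t$ tests are unsafe. Choose one agreeing pair for each of them. The resulting graph on $T$ has a nonempty subgraph of minimum degree at least $\Delta$, and the neighbors of each vertex lie in distinct slots. In a no-instance this contradicts Lemma 3 with $K=\lceil2/\varepsilon\rceil$. Hence at most $\Delta t=o(P)$ tests are unsafe. Also $t\log n=o(P)$.

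If (ii) failed, then building one sample and accepting when its message has size at most $t$ would contradict randomized ETH. ∎

## 4 Learning

The generalization bounds of [12] grow with the size of the message. One might hope that a better scheme exists for samples drawn independently from a distribution. It does not.

**Corollary 10.** *Assume randomized ETH, and consider an efficient metric scheme that reproduces all labels of every sample, with repeated points allowed. There are distributions of arbitrarily small margin, and sample sizes, for which the following holds with probability at least $1/2$: the sample has $\mathrm{OPT}\le L^\varepsilon$, while the size of its message exceeds $\frac12\varepsilon4^{-d}L$.*

*Proof.* Suppose not. In the proof of Theorem 1, give the compressor $n^2$ independent uniform draws from $S$. Accept if every point of $S$ was drawn and the message has size at most $t/2$. Such a message is an errorless message of size $t$ for $S$, so soundness is unchanged. Every point is drawn with probability $1-o(1)$, and then $\mathrm{OPT}$ and $L$ are those of $S$. So a sample satisfying (5) leads to acceptance with probability at least $1/2-o(1)$, which suffices given the number of repetitions. ∎

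**Remark.** The samples of Theorem 1 have large ambient dimension, and their margin shrinks slowly: $L=(\log\log n)^{O(1)}$. For rules that read coordinates, Theorem 9 and the net place the best efficient ratio to $\mathrm{OPT}$ between $L^{1/2-\varepsilon}$ and $O(L)$. We do not know the correct exponent in that model, nor whether $\mathrm P\ne\mathrm{NP}$ suffices for our results.

## References

1. J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
2. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
3. E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
4. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
5. R. Chitnis. Refined lower bounds for nearest neighbor condensation. *ALT*, 2022.
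6. R. Cramer, I. Damgård, Y. Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. *TCC*, 2005.
7. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
8. I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.
9. A. Flores-Velazco, D. Mount. Coresets for the nearest-neighbor rule. arXiv:2002.06650.
10. R. Ganian, M. Vasilakis, S. Wietheger. Improved learning with structure: fine-grained complexity of minimum consistent subset. arXiv:2607.28240.
11. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
12. L.-A. Gottlieb, A. Kontorovich, P. Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368.
13. L.-A. Gottlieb, T. Sharabi, R. Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951.
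14. P. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory*, 1968.
15. S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
16. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
17. A. Kostochka, L. Pyber. Small topological complete subgraphs of "dense" graphs. *Combinatorica*, 1988.
18. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
19. J. Nešetřil, P. Ossona de Mendez. *Sparsity*. Springer, 2012.
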